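\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\dl}{{\delta}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{An Iterative Scheme with Sharp Error Constants\\ for Solving Linear Ill-posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indratno and Ramm proved convergence, without a rate, of a scheme for linear algebraic systems which averages Tikhonov solutions. It stops at the threshold $C\dl^\varepsilon$, where $\dl$ is the noise level, $C>1$ and $0<\varepsilon<1$. We modify the scheme and its stopping rule by averaging over complex regularization parameters. For every bounded operator between Hilbert spaces and every threshold $\tau\ge\dl$, the error is at most the worst-case error, at noise level $\dl+\tau$, of the best spectral filter chosen with knowledge of the solution. For $\tau=\dl$ this gives an oracle inequality with constant $2$, and the bound $\rho^{1/(p+1)}(2\dl)^{p/(p+1)}$ on the H\"older source sets of all orders $p$ and radii $\rho$ at once. If the range is not closed, no single method has smaller constants for all solutions or for all radii, even asymptotically. The iteration is finite except in one borderline case, in which it converges to the exact solution. We also prove that, for nonzero exact data, the unmodified scheme converges in Hilbert spaces down to the endpoint $C=\varepsilon=1$.
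\end{abstract}

\section{Introduction}
Let $A:H\to H_1$ be a bounded linear operator between real Hilbert spaces, and let the equation
\begin{equation}\label{eq}
Au=f
\end{equation}
be solvable. Its minimal-norm solution $y$ lies in $H_0:=\mathcal N(A)^\perp$. The problem is to approximate $y$ from a number $\dl>0$ and data $f_\dl$ such that
\begin{equation}\label{noise}
\|f_\dl-f\|\le\dl .
\end{equation}
Ill-conditioned algebraic systems and integral equations of the first kind are the standard examples. We write $T:=A^*A$, $Q:=AA^*$, $T_a:=T+aI$, $Q_a:=Q+aI$, and
\[
a_n:=\alpha_0q^n,\qquad \alpha_0>0,\quad 0<q<1 .
\]

Starting from the Dynamical Systems Method (DSM) $\dot u=-u+T_{a(t)}^{-1}A^*f_\dl$, Indratno and Ramm \cite{IR} derived the recursions
\begin{align}
u_n^\dl&=qu_{n-1}^\dl+(1-q)T_{a_n}^{-1}A^*f_\dl, & u_0^\dl&=0,\label{old}\\
G_n&=qG_{n-1}+(1-q)a_n\|Q_{a_n}^{-1}f_\dl\|, & G_0&=0.\label{G}
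\end{align}
Their main result \cite[Theorem 2.10]{IR} concerns a matrix $A$. If \eqref{old} is stopped at the first $n\ge1$ with $G_n\le C\dl^\varepsilon$, where $C>1$ and $0<\varepsilon<1$, then the stopped iterate tends to $y$ as $\dl\to0$. No rate is given. The continuous DSM with slowly varying $a(t)$ and the threshold $C\dl$, $1<C<2$, is treated in \cite{R}.

We measure accuracy in two ways. The first uses the source sets
\[
M_{p,\rho}:=\{T^{p/2}v:\ \|v\|\le\rho\},\qquad p,\rho>0 .
\]
The second needs no smoothness assumption. For $d>0$ put
\begin{equation}\label{omega}
\omega_y(d):=\inf_{\varphi}\ \sup_{\|\xi\|\le d}\|\varphi(T)A^*(Ay+\xi)-y\|,
\end{equation}
where $\varphi$ runs over all bounded real Borel functions. The filter $\varphi$ may be adapted to $y$ and $d$, but not to $\xi$. The competitors in \eqref{omega} include Tikhonov regularization, the truncated singular value decomposition, Landweber iteration and both schemes of \cite{IR}, with all values of their parameters.

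When $p$ and $\rho$ are known, the error $\rho^{1/(p+1)}\dl^{p/(p+1)}$ on $M_{p,\rho}$ is attained by a priori parameter choices, and in general it cannot be lowered \cite{MM,V,Ta}. When they are unknown, the discrepancy principle gives the same order for all $p$ for Landweber iteration and conjugate gradients \cite{EHN} and for nonstationary iterated Tikhonov regularization \cite{HG}. Kindermann \cite{K} recently proved this for least-squares combinations of Tikhonov solutions with sufficiently large parameters. For general source conditions and converse results see \cite{NST,HW}. These theorems identify the order of the error, but not the best constant. Tikhonov regularization with the rule $\|Au-f_\dl\|=\dl$ has the classical constant $2^{p/(p+1)}$, but only for $p\le1$ (cf.\ \cite{VV,NST}). The modified discrepancy principle and the monotone error rule are quasioptimal: their error is within a constant factor of the least value of the standard error bound over the parameter of one given method \cite{TH,RH,RH2}.

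We propose the following scheme. Fix a threshold $\tau\ge\dl$. If $\|f_\dl\|\le\tau$, put $u_\dl:=0$. Otherwise choose $q$, $\alpha_0$ and an integer $N$ with
\begin{equation}\label{par}
\frac12\le q<1,\qquad \alpha_0>\frac{\|A^*f_\dl\|^2}{\|f_\dl\|^2-\tau^2},\qquad N\ge12+9\ln\frac{\|f_\dl\|}{\tau}.
\end{equation}
Scheme \eqref{old} averages Tikhonov solutions along a geometric progression of positive parameters. We average along a progression whose ratio is the root of unity $\zeta:=e^{2\pi i/(N+1)}$:
\begin{equation}\label{new}
v_n:=\frac1{N+1}\sum_{k=1}^N(1-\zeta^k)\,T_{-a_n\zeta^k}^{-1}A^*f_\dl,\qquad
D_n:=\la f_\dl-Av_n,f_\dl\ra,\qquad n\ge0 .
\end{equation}
The inverses are taken in the complexification of $H$, and the sum is real. Let $n_\dl$ be the first $n\ge1$ with $D_n\le\tau^2$. The output is
\begin{equation}\label{out}
u_\dl:=\theta v_{n_\dl-1}+(1-\theta)v_{n_\dl},\qquad
\theta:=\frac{\tau^2-D_{n_\dl}}{D_{n_\dl-1}-D_{n_\dl}} .
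\end{equation}
The index $n_\dl$ can fail to exist only if $\tau=\dl=\|f_\dl-f\|$ and $A^*f_\dl=A^*f$. If it does not exist, then $v_n\to y$, and we put $u_\dl:=\lim v_n$.

The results of the paper are as follows.

1) Under \eqref{noise} and \eqref{par}, and with no assumption on $y$,
\begin{equation}\label{main}
\|u_\dl-y\|\le\omega_y(\dl+\tau)
\end{equation}
(Theorem \ref{mthm}). This gives convergence whenever $\dl\le\tau\to0$, in particular for $\tau=C\dl^\varepsilon$. For $\tau=\dl$ it gives
\begin{equation}\label{two}
\|u_\dl-y\|\le2\,\omega_y(\dl),\qquad
\|u_\dl-y\|\le2^{\frac p{p+1}}\rho^{\frac1{p+1}}\dl^{\frac p{p+1}}\ \text{ if }y\in M_{p,\rho},
\end{equation}
for all $p,\rho>0$. The scheme uses neither $p$ nor $\rho$.

2) Suppose that the range $\mathcal R(A)$ is not closed. Then no method, linear or not, satisfies the first bound in \eqref{two} for all $y$ with a smaller constant, even as $\dl\to0$. For each $p$, the same is true of the second bound taken over all $\rho$ (Theorem \ref{low}). We know of no earlier method that attains the first constant, or the second one for all $p$.

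3) For $f\ne0$ the unmodified scheme \eqref{old}--\eqref{G} converges in Hilbert spaces for all thresholds with $\dl\le\tau\to0$, including $C=\varepsilon=1$. If $\mathcal R(A)$ is not closed, then smaller thresholds fail, and no stopping rule gives \eqref{old} a worst-case error $o(\dl^{2/3})$ (Theorem \ref{oldthm}). So the scheme has to be changed to obtain \eqref{two}.

Several ingredients are known. As $N\to\infty$, the filter in \eqref{new} tends to $1/\max(s,a_n)$, whose optimality under an a priori parameter choice is studied in \cite{V,Ta}. Lemma \ref{oracle} is a duality statement of the kind used in optimal recovery \cite{MM}. Resolvent sums over roots of unity are a standard tool for matrix functions \cite{TW}. For coordinatewise bounded noise, a prototype of \eqref{main} is Donoho's analysis of soft thresholding \cite{D}. Under \eqref{noise} the coordinates are coupled, and the main new step is to handle this coupling by rule \eqref{out} and Lemmas \ref{filter} and \ref{scalar}.

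Statements 1), 2) and 3) are proved in Sections 2, 3 and 4. Section 5 contains two examples.

\section{Derivation of the proposed method}
Let $E$ be the spectral measure of $T$, and let $P$ be the orthogonal projector onto $\mathcal N(A^*)$. By the polar decomposition and the spectral theorem, we may identify both $H_0$ and $\overline{\mathcal R(A)}$ with one space $L^2(\mu)$. There $A$ acts as multiplication by $\sqrt s$, where $s$ is a bounded, almost everywhere positive function. All integrals below are with respect to $\mu$. Put
\[
\xi:=f_\dl-f,\qquad \eta:=s^{-1/2}(I-P)\xi,\qquad z:=y+\eta .
\]
The functions $\eta$ and $z$ are measurable, but need not belong to $L^2(\mu)$. Since $Pf=0$, every bounded Borel function $\psi$ satisfies
\begin{equation}\label{model}
\|\xi\|^2=\int s\eta^2+\|P\xi\|^2,\qquad
\la\psi(Q)f_\dl,f_\dl\ra=\int\psi(s)\,sz^2+\psi(0)\|P\xi\|^2 .
\end{equation}
For $u=\varphi(T)A^*f_\dl$ put $g(s):=s\varphi(s)$, and call $r:=1-g$ the residual function of $u$. Then
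\begin{equation}\label{err}
u-y=gz-y=g\eta-ry,\qquad f_\dl-Au=r(Q)f_\dl .
\end{equation}

We first compute the quantity \eqref{omega}. Write $x_+:=\max(x,0)$, and let $\mathcal B$ be the set of Borel functions with values in $[0,1]$.

\begin{lem}\label{oracle}
For $y\in H_0$ and $d>0$,
\begin{align}
\omega_y(d)^2&=\min_{b\ge0}\Big\{\int(1-bs)_+\,y^2+bd^2\Big\}\label{dual}\\
&=\max\big\{\|m(T)y\|^2:\ m\in\mathcal B,\ \|Am(T)y\|\le d\big\}.\label{primal}
\end{align}
Moreover, $\omega_y(cd)\le c\,\omega_y(d)$ for $c\ge1$, and $\omega_y(d)\to0$ as $d\to0$. If $y\in M_{p,\rho}$, then $\omega_y(d)\le\rho^{1/(p+1)}d^{p/(p+1)}$.
\end{lem}
\begin{proof}
Let $U$ be the infimum in \eqref{dual} and $L$ the supremum in \eqref{primal}. For $\varphi(s)=\min(b,1/s)$ one has $r=(1-bs)_+$ and $0\le g\le bs$. By convexity,
\[
(g\eta-ry)^2\le ry^2+g\eta^2\le(1-bs)_+\,y^2+bs\eta^2 .
\]
Hence $\omega_y(d)^2\le U$.

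Let $\varphi$ be arbitrary, and let $m$ be admissible in \eqref{primal}. Put $\epsilon(s)=1$ where $r(s)g(s)\ge0$, and $\epsilon(s)=-1$ elsewhere. The noise $\xi=-A\epsilon(T)m(T)y$ has norm at most $d$, and for it
\[
|g\eta-ry|=(|g|m+|r|)\,|y|\ge m|y| .
\]
Hence $L\le\omega_y(d)^2$.

It remains to find $b$ and $m$ which give equal values. If $\|Ay\|\le d$, take $b=0$ and $m=1$. Otherwise there is $\lambda>0$ with $\int_{s<\lambda}sy^2\le d^2\le\int_{s\le\lambda}sy^2$. Let $m=1$ on $[0,\lambda)$ and $m=0$ on $(\lambda,\infty)$, and choose $m(\lambda)\in[0,1]$ so that $\|Am(T)y\|=d$. For $b=1/\lambda$ we get
\[
\|m(T)y\|^2-bd^2=\int(1-bs)m^2y^2=\int(1-bs)_+\,y^2 .
\]
This proves \eqref{dual} and \eqref{primal}.

The next two assertions follow from \eqref{dual}, since $\int(1-bs)_+y^2\to0$ as $b\to\infty$. If $y\in M_{p,\rho}$, then $y':=m(T)y\in M_{p,\rho}$, and H\"older's inequality gives $\|y'\|\le\rho^{1/(p+1)}\|Ay'\|^{p/(p+1)}$. Now apply \eqref{primal}.
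\end{proof}

Thus the best residual functions have the form $(1-s/a)_+$. Scheme \eqref{new} approximates them by rational functions.

\begin{lem}\label{rat}
The residual function of $v_n$ is $r_N(s/a_n)$, where
\[
r_N(x):=\frac1{1+x+\dots+x^N}.
\]
For $x>0$ and $N\ge2$,
\begin{equation}\label{rN}
(1-x)_+\le r_N(x)\le r_2(x)\le\frac1{1+x},\qquad r_N(x)\le x^{-N}.
\end{equation}
\end{lem}
\begin{proof}
The function $\varphi_N(x):=(x^N-1)/(x^{N+1}-1)$ vanishes at infinity and has a removable singularity at $1$. Its poles are $\zeta^k$, $1\le k\le N$. They are simple, they lie outside $[0,\infty)$, and their residues are
\[
\frac{\zeta^{kN}-1}{(N+1)\zeta^{kN}}=\frac{1-\zeta^k}{N+1}.
\]
Therefore $v_n=a_n^{-1}\varphi_N(T/a_n)A^*f_\dl$, and $1-x\varphi_N(x)=r_N(x)$. The first inequality in \eqref{rN} holds because $(1-x)/r_N(x)=1-x^{N+1}\le1$. The others follow by dropping terms from the denominator.
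\end{proof}

\subsection{Stopping criterion}
In the next two lemmas we assume \eqref{noise}, $\dl\le\tau<\|f_\dl\|$ and \eqref{par}.

\begin{lem}\label{stop}
One has $D_0>\tau^2$. If $D_n>\tau^2$ for all $n$, then $\tau=\dl=\|\xi\|$, $A^*f_\dl=A^*f$ and $v_n\to y$. If $\tau>\dl$, then
\begin{equation}\label{count}
n_\dl<1+\frac1{\ln(1/q)}\,\ln\frac{\alpha_0\|y\|^2}{(\tau-\dl)^2}.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{err}, $D_n=\la r_N(Q/a_n)f_\dl,f_\dl\ra$. From \eqref{rN} and \eqref{par} we get
\[
D_0\ge\|f_\dl\|^2-\|A^*f_\dl\|^2/\alpha_0>\tau^2 .
\]
By dominated convergence, $D_n\to\|P\xi\|^2$. If $D_n>\tau^2$ for all $n$, then $\tau\le\|P\xi\|\le\|\xi\|\le\dl\le\tau$. Hence $\xi=P\xi$, $A^*\xi=0$, and $v_n-y=-r_N(T/a_n)y\to0$.

Since $r_N\le1$ and $s\,r_N(s/a)\le a$, the triangle inequality gives $D_n^{1/2}\le\dl+\sqrt{a_n}\|y\|$. Taking $n=n_\dl-1$, we obtain \eqref{count}.
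\end{proof}

Suppose that $n=n_\dl$ exists. Then $0\le\theta<1$, and the residual function of $u_\dl$ is
\[
r(s)=\theta\,r_N(s/a_{n-1})+(1-\theta)\,r_N(s/a_n).
\]
Define
\begin{equation}\label{th}
t:=\frac\theta{a_{n-1}}+\frac{1-\theta}{a_n},\qquad h(s):=ts-1+r(s).
\end{equation}
The product $hr$ would vanish if $r$ were equal to $(1-ts)_+$. The following lemma bounds its contribution on the given data.

\begin{lem}\label{filter}
For $s\ge0$ one has $(1-ts)_+\le r(s)\le(1+ts)^{-1}$. Furthermore,
\begin{equation}\label{mom}
\la r(Q)f_\dl,f_\dl\ra=\tau^2,\qquad \la h(Q)r(Q)f_\dl,f_\dl\ra\le2\tau^2 .
\end{equation}
\end{lem}
\begin{proof}
We have $r(0)=1$ and $h(0)=0$. For $s>0$ put $x_1=s/a_{n-1}$, $x_2=s/a_n$ and $x=ts=\theta x_1+(1-\theta)x_2$. Since $q\ge1/2$, both $x_1$ and $x_2$ lie in $[x/2,2x]$. Averaging the inequalities $r_N(x_j)\ge(1-x_j)_+$ gives the lower bound for $r$. For $\lambda\in[x/2,2x]$,
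\[
(1+2x-\lambda)(1+\lambda+\lambda^2)-(1+x)^2=x(2\lambda-x)+\lambda^2(2x-\lambda)\ge0 .
\]
Thus $r_N(x_j)\le r_2(x_j)\le(1+2x-x_j)/(1+x)^2$, and averaging gives $r(s)\le1/(1+x)$.

The equality in \eqref{mom} reads $\theta D_{n-1}+(1-\theta)D_n=\tau^2$, which is the definition of $\theta$. The bounds on $r$ give $0\le h\le x^2/(1+x)$. If $x\le5/2$, then $h\le25/14$. If $x>5/2$, then by \eqref{rN}
\[
hr\le x\,(x/2)^{-N}\le\tfrac52\,(4/5)^N .
\]
Because $(5/4)^{12}>12$ and $(5/4)^9>e^2$, condition \eqref{par} implies $(5/4)^N\ge12\|f_\dl\|^2/\tau^2$. Consequently,
\[
\la h(Q)r(Q)f_\dl,f_\dl\ra\le\frac{25}{14}\tau^2+\frac5{24}\tau^2<2\tau^2 .\qedhere
\]
\end{proof}

We must compare $u_\dl$ with every value of $b$ in \eqref{dual}. This takes two scalar inequalities, one for small $b/t$ and one for large $b/t$.

\begin{lem}\label{scalar}
Let $x>0$ and $(1-x)_+\le r\le(1+x)^{-1}$, and put $g=1-r$, $h=x-g$. Let $y,\eta\in\R$, $z=y+\eta$, $\beta\ge0$ and $w=(1-\beta x)_+$. If $\beta<1$, then
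\begin{equation}\label{sa}
(gz-y)^2\le wy^2+x\eta^2-xrz^2+\frac\beta{1-\beta}\,xhrz^2 .
\end{equation}
If $0<\kappa<1$ and $\beta\ge\kappa$, then
\begin{equation}\label{sb}
(gz-y)^2\le wy^2+\beta x\Big(\frac{\eta^2}\kappa+\frac{rz^2}{1-\kappa}\Big).
\end{equation}
\end{lem}
\begin{proof}
The assumptions give $r\ge0$, $xr\le g\le x$, $h\ge0$ and $0\le1-w\le\beta x$.

Let $\beta<1$ and put $c:=x+w-1$. Then $c\ge(1-\beta)x>0$. Substituting $\eta=z-y$ and completing the square in $y$, we get
\[
(gz-y)^2-wy^2-x\eta^2+xrz^2=-cy^2+2hyz-ghz^2\le\frac{h(h-cg)}{c}\,z^2 .
\]
Here $h-cg=xr-wg\le(1-w)xr\le\beta x^2r$. Together with $c\ge(1-\beta)x$, this proves \eqref{sa}.

Now let $\beta\ge\kappa$, and put $\nu:=(r-w)_+$. By convexity,
\[
(gz-y)^2=(g\eta-ry)^2\le g\eta^2+wy^2+\nu y^2,\qquad
y^2=(z-\eta)^2\le\frac{\eta^2}\kappa+\frac{z^2}{1-\kappa}.
\]
So it suffices to show that $\nu\le\beta xr$ and $g+\nu/\kappa\le\beta x/\kappa$. The first inequality follows from $r-w\le r(1-w)$. If $\nu=0$, the second follows from $g\le x$ and $\beta\ge\kappa$. If $\nu>0$, then
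\[
g+\frac\nu\kappa\le\frac{g+\nu}\kappa=\frac{1-w}\kappa\le\frac{\beta x}\kappa .\qedhere
\]
\end{proof}

\begin{thm}\label{mthm}
Let $A$ be bounded, $Ay=f$, $y\perp\mathcal N(A)$, $\|f_\dl-f\|\le\dl$ and $0<\dl\le\tau$. Let $u_\dl=0$ if $\|f_\dl\|\le\tau$. Otherwise let $u_\dl$ be given by \eqref{par}--\eqref{out}, with $u_\dl=\lim v_n$ if the iteration does not stop. Then
\[
\|u_\dl-y\|\le\omega_y(\dl+\tau)\le\Big(1+\frac\tau\dl\Big)\omega_y(\dl).
\]
In particular, $u_\dl\to y$ as $\tau\to0$, uniformly in the admissible data. For all $p,\rho>0$ and $y\in M_{p,\rho}$,
\[
\|u_\dl-y\|\le\rho^{\frac1{p+1}}(\dl+\tau)^{\frac p{p+1}} .
\]
\end{thm}
\begin{proof}
By Lemma \ref{oracle}, only the first inequality needs proof. If $\|f_\dl\|\le\tau$, then $\|Ay\|\le\dl+\tau$, and \eqref{primal} gives $\omega_y(\dl+\tau)=\|y\|=\|u_\dl-y\|$. If the iteration does not stop, then $u_\dl=y$ by Lemma \ref{stop}. In the remaining case, by \eqref{dual}, we must show for every $b\ge0$ that
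\begin{equation}\label{goal}
I_b:=\|u_\dl-y\|^2-\int(1-bs)_+\,y^2\le b(\dl+\tau)^2 .
\end{equation}
Take $t$ from \eqref{th}, and put $\beta=b/t$ and $\kappa=\dl/(\dl+\tau)\le1/2$. By Lemma \ref{filter}, we may apply Lemma \ref{scalar} pointwise with $x=ts$. Relations \eqref{model} and \eqref{mom} give
\begin{equation}\label{three}
\int s\eta^2\le\dl^2-\|P\xi\|^2,\qquad \int srz^2=\tau^2-\|P\xi\|^2,\qquad \int shrz^2\le2\tau^2 .
\end{equation}

If $\beta\ge\kappa$, we integrate \eqref{sb} and use \eqref{err} and \eqref{three}:
\[
I_b\le b\Big(\frac{\dl^2}\kappa+\frac{\tau^2}{1-\kappa}\Big)=b(\dl+\tau)^2 .
\]

If $\beta<\kappa$, we integrate \eqref{sa}. The terms $\|P\xi\|^2$ cancel, and $1-\beta\ge1/2$. Hence
\[
I_b\le t(\dl^2-\tau^2+4\beta\tau^2)
=b(\dl+\tau)^2+t(\tau-\dl)\big[\beta(3\tau+\dl)-(\tau+\dl)\big].
\]
The bracket is not positive, because $\beta<\dl/(\dl+\tau)$ and $\dl(3\tau+\dl)\le(\tau+\dl)^2$. This proves \eqref{goal}.
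\end{proof}

The method is carried out in four steps.
\begin{itemize}
\item[Step 1.] Choose $\tau\ge\dl$. If $\|f_\dl\|\le\tau$, return $0$.
\item[Step 2.] Choose $q$, $\alpha_0$ and $N$ as in \eqref{par}.
\item[Step 3.] Compute $v_n$ and $D_n$ from \eqref{new} for $n=0,1,\dots$, until $D_n\le\tau^2$.
\item[Step 4.] Return the combination \eqref{out} of the last two iterates.
\end{itemize}
The terms $k$ and $N+1-k$ in \eqref{new} are complex conjugates, so each iteration needs $\lceil N/2\rceil$ independent linear solves. Suppose that $f\ne0$ and $\tau=C\dl$, with $C>1$ and $q$ fixed. For small $\dl$ one may take $\alpha_0=2\|A\|^2$ and the least admissible $N$. By \eqref{count}, the total is then $O(\ln^2(1/\dl))$ solves.

\section{Optimality of the proposed method}
By a \emph{method} we mean an arbitrary map $S:H_1\times(0,\infty)\to H$. Put
\[
\Delta(S,y,\dl):=\sup_{\|f_\dl-Ay\|\le\dl}\|S(f_\dl,\dl)-y\|,\qquad
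\Delta(S,M,\dl):=\sup_{y\in M}\Delta(S,y,\dl).
\]
The usual two-point argument, with the data $A(y+y')/2$, gives
\begin{equation}\label{twopt}
\Delta(S,y,\dl)+\Delta(S,y',\dl)\ge\|y-y'\|\qquad\text{if }\|A(y-y')\|\le2\dl .
\end{equation}

Call a nonempty set $M\subset H_0$ \emph{solid} if $m(T)M\subset M$ for all $m\in\mathcal B$. Every general source set $\{\psi(T)v:v\in H_0,\ \|v\|\le\rho\}$ is solid. The modulus of continuity of $M$ is
\[
\omega(M,d):=\sup\{\|y\|:\ y\in M,\ \|Ay\|\le d\}.
\]

\begin{thm}\label{solid}
Let $0<\dl\le\tau$, and let $M$ be solid. The worst-case error of $u_\dl$ on $M$ equals $\omega(M,\dl+\tau)$. No method which returns $0$ whenever $\|f_\dl\|\le\tau$ has a smaller worst-case error on $M$.
\end{thm}
\begin{proof}
For $y\in M$, formula \eqref{primal} gives $\omega_y(d)\le\omega(M,d)$. So the upper bound follows from Theorem \ref{mthm}. Conversely, let $y\in M$ and $\|Ay\|\le\dl+\tau$. The data $f_\dl=\frac\tau{\dl+\tau}Ay$ satisfy \eqref{noise} and $\|f_\dl\|\le\tau$. On these data every method of the stated kind, including ours, has error $\|y\|$.
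\end{proof}

For $\tau=\dl$, the constants in \eqref{two} are optimal among all methods. Define
\[
c(S,p,\rho):=\limsup_{\dl\to0}\frac{\Delta(S,M_{p,\rho},\dl)}{\rho^{1/(p+1)}\dl^{p/(p+1)}} .
\]

\begin{thm}\label{low}
Suppose that $\mathcal R(A)$ is not closed, and let $S$ be any method.
\begin{itemize}
\item[(i)] There is a nonzero $y\in H_0$ with $\displaystyle\limsup_{\dl\to0}\frac{\Delta(S,y,\dl)}{\omega_y(\dl)}\ge2$.
\item[(ii)] For every $p>0$ one has $\sup_{\rho>0}c(S,p,\rho)\ge2^{p/(p+1)}$. If $c(S,p',\rho')<\infty$ for some $p'>p$ and $\rho'>0$, then $c(S,p,\rho)\ge2^{p/(p+1)}$ for every $\rho>0$.
\end{itemize}
\end{thm}
\begin{proof}
The positive spectrum of $T$ accumulates at $0$. So for each $k\ge1$ there are arbitrarily small $\lambda_k>0$ such that the range of $E([\lambda_k,(1+1/k)\lambda_k])$ contains a unit vector $e_k$.

(i) By \eqref{primal}, $\omega_y(\dl)>0$ for $y\neq0$. We may assume that the upper limit is finite for every nonzero $y\in H_0$. Then $\Delta(S,y,\dl)\to0$ for every such $y$. Choose $\lambda_k$ and $e_k$ inductively, and put $y_k:=\sum_{j=1}^ke_j/j!$. For $k\ge2$ take $\lambda_k\le\lambda_{k-1}/4$ so small that
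\[
\Delta(S,y_{k-1},\dl)\le\frac1{(k+1)!}\qquad\text{for }0<\dl\le\sqrt{\lambda_k}.
\]
The spectral intervals are disjoint, so the $e_k$ are orthonormal. Let $y:=\lim y_k$. Then $k!\,\|y-y_{k-1}\|\to1$ and $k!\,\|y-y_k\|\to0$. For $k\ge2$ put
\[
\dl_k:=\tfrac12\sqrt{(1+1/k)\lambda_k}\;\|y-y_{k-1}\|\le\sqrt{\lambda_k}.
\]
Since $\|A(y-y_{k-1})\|\le2\dl_k$, inequality \eqref{twopt} yields $k!\,\Delta(S,y,\dl_k)\ge1-o(1)$. Formula \eqref{dual} with $b=1/\lambda_k$ yields
\[
\omega_y(\dl_k)^2\le\|y-y_k\|^2+\frac{\dl_k^2}{\lambda_k}=\frac{1+o(1)}{4\,(k!)^2}.
\]
These two estimates prove (i).

(ii) Every source set contains $0$. If $\sup_\rho c(S,p,\rho)<\infty$, then letting $\rho\to0$ gives
\begin{equation}\label{zero}
\Delta(S,0,\dl)=o(\dl^{p/(p+1)}).
\end{equation}
Relation \eqref{zero} also holds if $c(S,p',\rho')<\infty$ for some $p'>p$. So it suffices to derive $c(S,p,\rho)\ge2^{p/(p+1)}$ from \eqref{zero}. Take $\lambda_k\to0$, and put $y'_k:=\rho T^{p/2}e_k\in M_{p,\rho}$ and $\dl_k:=\|Ay_k'\|/2$. Then
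\[
2\dl_k\sim\rho\lambda_k^{(p+1)/2},\qquad
\|y_k'\|\sim\rho\lambda_k^{p/2}\sim\rho^{\frac1{p+1}}(2\dl_k)^{\frac p{p+1}} .
\]
Apply \eqref{twopt} to $y_k'$ and $0$, and use \eqref{zero}.
\end{proof}

\section{The original iterative scheme}
We return to \eqref{old}--\eqref{G}, with arbitrary $\alpha_0>0$ and $q\in(0,1)$. Put
\[
W_j:=a_j\|Q_{a_j}^{-1}f_\dl\|,\qquad Z_j:=\|T_{a_j}^{-1}A^*\xi\|=\Big\|\frac{s\eta}{s+a_j}\Big\| .
\]
Then $Z_j\le Z_{j+1}\le Z_j/q$, and
\begin{equation}\label{sums}
u_n^\dl=(1-q)\sum_{j=1}^n\frac{a_n}{a_j}T_{a_j}^{-1}A^*f_\dl,\qquad
G_n=(1-q)\sum_{j=1}^n\frac{a_n}{a_j}W_j .
\end{equation}
The weights are positive and have sum $1-q^n$. For fixed $j$, the $j$th weight tends to $0$ as $n\to\infty$. Let $u_n$ be the iterate for exact data. Since $T_{a_j}^{-1}A^*f\to y$ and $W_j\to\|P\xi\|$, we have $u_n\to y$ and $G_n\to\|P\xi\|$. Pointwise comparison in $L^2(\mu)$ gives, for $n\ge1$,
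\begin{equation}\label{split}
\|u_n-y\|\le\|y\|,\qquad (1-q)Z_n\le\|u_n^\dl-u_n\|\le Z_n .
\end{equation}

Let $k_\dl$ be the first $n\ge1$ with $G_n\le\tau$. Suppose that $\tau\ge\dl$ and there is no such $n$. Then $\|P\xi\|\ge\tau$, so $\tau=\dl$, $A^*\xi=0$ and $u_n^\dl=u_n\to y$. In this case $u^\dl_{k_\dl}$ denotes the limit $y$.

The proof in \cite{IR} bounds $a_{k_\dl}$ from below by means of the gap $\tau-\dl$. That is not possible for $\tau=\dl$, so we estimate the propagated noise directly.

\begin{lem}\label{Z}
Let $G_n>\dl$ and $1\le J<n$. Put $\gamma_J:=\la a_JT_{a_J}^{-1}y,y\ra^{1/2}$. Then
\[
Z_n^2\le\dl\|y\|\sum_{j=1}^Ja_j^{-1/2}+\frac{2\gamma_J^2}{(1-q)^2}.
\]
\end{lem}
\begin{proof}
The weights in \eqref{sums} have sum less than $1$. Hence $G_n>\dl$ implies
\begin{equation}\label{pos}
\sum_{j=1}^n\frac{2\dl(W_j-\dl)}{a_j}>0 .
\end{equation}
For $j\le J$ we use $W_j\le\dl+\frac12\sqrt{a_j}\|y\|$, so the $j$th term is at most $\dl\|y\|a_j^{-1/2}$. For $j>J$ we use $2\dl(W_j-\dl)\le W_j^2-\dl^2\le W_j^2-\|\xi\|^2$. By \eqref{model},
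\begin{align*}
\frac{W_j^2-\|\xi\|^2}{a_j}
&=\int\frac{a_js\,(y^2+2y\eta)}{(s+a_j)^2}-\int\frac{s+2a_j}{a_j}\,\frac{s^2\eta^2}{(s+a_j)^2}\\
&\le\int\frac{a_js\,(y^2+2|y\eta|)}{(s+a_j)^2}-2Z_j^2 .
\end{align*}
Since $a/(s+a)$ increases with $a$, we have $\frac{(1-q)a_j}{(s+a_j)^2}\le\frac1{s+a_j}-\frac1{s+a_{j-1}}$. Summation gives
\[
\sum_{j=J+1}^n\frac{a_js}{(s+a_j)^2}\le\frac1{1-q}\cdot\frac{a_J}{s+a_J}\cdot\frac s{s+a_n}.
\]
Insert these estimates in \eqref{pos}, drop the terms $-2Z_j^2$ with $j<n$, and apply the Cauchy--Schwarz inequality. The result is
\[
2Z_n^2\le\dl\|y\|\sum_{j=1}^Ja_j^{-1/2}+\frac{\gamma_J^2+2\gamma_JZ_n}{1-q}.
\]
It remains to use $2\gamma_JZ_n/(1-q)\le Z_n^2+\gamma_J^2/(1-q)^2$.
\end{proof}

\begin{thm}\label{oldthm}
Let $A$ be bounded, $Ay=f\ne0$ and $y\perp\mathcal N(A)$. In (i) and (ii), let $\alpha_0>0$ and $q\in(0,1)$ be fixed.
\begin{itemize}
\item[(i)] If $\dl\le\tau(\dl)\to0$ as $\dl\to0$, then $\|u_{k_\dl}^\dl-y\|\to0$, uniformly over the data satisfying \eqref{noise}.
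\item[(ii)] If $\mathcal R(A)$ is not closed, $\dl$ is sufficiently small and $0<\tau<\dl$, then the supremum of $\|u_{k_\dl}^\dl-y\|$ over these data is infinite.
\item[(iii)] If $\mathcal R(A)$ is not closed, there is $c>0$ with the following property. For a sequence of noise levels $\dl\to0$ there are data satisfying \eqref{noise} such that $\|u_n^\dl-y\|\ge c\,\dl^{2/3}$ for all $n$, $\alpha_0$ and $q$.
\end{itemize}
\end{thm}
\begin{proof}
For every $n\ge1$,
\begin{equation}\label{Glow}
G_n\ge(1-q)\big(a_n\|Q_{a_n}^{-1}f\|-\dl\big),\qquad a_n\|Q_{a_n}^{-1}f\|>0 .
\end{equation}

(i) We need only consider data for which $k_\dl$ is finite. By \eqref{Glow}, $k_\dl\to\infty$ uniformly in the data, so $u_{k_\dl}\to y$. Fix $J$, and for small $\dl$ apply Lemma \ref{Z} with $n=k_\dl-1$. From \eqref{split} and $Z_{n+1}\le Z_n/q$ we get
\[
\limsup_{\dl\to0}\ \sup_{f_\dl}\|u_{k_\dl}^\dl-y\|\le\frac{\sqrt2\,\gamma_J}{q(1-q)} .
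\]
Since $y\in H_0$, we have $\gamma_J\to0$ as $J\to\infty$.

(ii) By \eqref{Glow}, $G_1\ge\dl>\tau$ if $\dl$ is small. Fix such a $\dl$. For $\lambda>0$ take $\xi\in\overline{\mathcal R(A)}$ of norm $\dl$, supported in $\{s\le\lambda\}$. Then $G_n\to0$, so $k:=k_\dl$ is finite and $k\ge2$. The inequalities $G_k\le\tau<G_{k-1}$ and \eqref{G} give $W_k<\tau$. Restricting $a_kQ_{a_k}^{-1}f_\dl$ to $\{s\le\lambda\}$, we find $\|a_kQ_{a_k}^{-1}\xi\|\le\tau+\sqrt\lambda\|y\|$. Therefore
\[
\sqrt\lambda\,Z_k\ge\|AT_{a_k}^{-1}A^*\xi\|=\|\xi-a_kQ_{a_k}^{-1}\xi\|\ge\dl-\tau-\sqrt\lambda\|y\| .
\]
By \eqref{split}, the error is at least $(1-q)Z_k-\|y\|$. This tends to infinity as $\lambda\to0$.

(iii) We adapt the classical saturation argument for Tikhonov regularization \cite{Gr}. By \eqref{sums}, the residual function $r$ of $u_n^\dl$ is a convex combination of $1$ and the functions $a_j/(s+a_j)$. Hence $0\le r\le1$, $r$ is nonincreasing, and $sr(s)$ is nondecreasing.

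Take a small $\lambda>0$ with $E([\lambda,2\lambda])\ne0$ and $\|E([\lambda,\infty))y\|\ge\|y\|/2$. Choose $\eta$ supported in $\{\lambda\le s\le2\lambda\}$, with $\|\eta\|=\lambda$ and $\eta y\le0$ pointwise. The noise $\xi=A\eta$ has norm at most $\dl:=\sqrt2\,\lambda^{3/2}$, and $|u_n^\dl-y|=g|\eta|+r|y|$ pointwise.

If $r(\lambda)\le1/2$, then $g\ge1/2$ on the support of $\eta$, and the error is at least $\lambda/2$. Otherwise $r(s)\ge\lambda/(2\|T\|)$ for $\lambda\le s\le\|T\|$, and the error is at least $\lambda\|y\|/(4\|T\|)$. Both bounds are constant multiples of $\dl^{2/3}$, and $\lambda$ can be taken arbitrarily small.
\end{proof}

\section{Examples}
The examples below are analytic. We assume exact arithmetic and report no numerical tests.

\subsection{Ill-conditioned linear algebraic systems}
Let $A\ne0$ be a matrix with positive singular values $\sigma_1\ge\dots\ge\sigma_l$. Let $y^{(j)}$ be the coordinates of $y$ along the corresponding right singular vectors. Theorem \ref{mthm} and \eqref{dual} give $\|u_\dl-y\|\le\|y\|$ and
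\[
\|u_\dl-y\|^2\le\min_{1\le k\le l}\Big\{\sum_{j=k+1}^l\Big(1-\frac{\sigma_j^2}{\sigma_k^2}\Big)|y^{(j)}|^2+\frac{(\dl+\tau)^2}{\sigma_k^2}\Big\}.
\]
The singular value decomposition enters this estimate, but not the algorithm.

The constant $2$ in \eqref{two} is sharp here too, for each fixed $\dl$. Suppose that $\Delta(S,y,\dl)\le c\,\omega_y(\dl)$ for all $y\in H_0$. Then $\Delta(S,0,\dl)=0$. Let $y$ be a multiple of a right singular vector with $\|Ay\|=2\dl$. Then $\omega_y(\dl)=\|y\|/2$ by \eqref{primal}, and $\Delta(S,y,\dl)\ge\|y\|$ by \eqref{twopt}. Thus $c\ge2$.

\subsection{A Fredholm integral equation of the first kind}
In test problem b) of \cite{IR}, the operator $A$ on $L^2(0,1)$ is the inverse of $d^2/dx^2$ with Dirichlet conditions, and $y(x)=x$. Here $\sigma_j=(\pi j)^{-2}$ and $|y^{(j)}|^2=2(\pi j)^{-2}$. The extremal function $m$ in the proof of Lemma \ref{oracle} keeps the coordinates beyond some index $k$, and part of the $k$th. As $d\to0$ this gives $d^2\sim2/(5\pi^6k^5)$ and $\omega_y(d)^2\sim2/(\pi^2k)$. Hence
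\[
\omega_y(d)\sim(80\,d^2/\pi^4)^{1/10}.
\]
For $\tau=\dl$ we obtain $\|u_\dl-y\|\le(2^{1/5}+o(1))\,\omega_y(\dl)$. So, asymptotically, the error exceeds the worst-case error of the best filter for this solution by less than $15\%$.

\section{Conclusion}
For $f\ne0$, the convergence theorem of \cite{IR} holds in Hilbert spaces for all thresholds with $\dl\le\tau\to0$. When the range is not closed, the worst-case accuracy of that scheme is limited to the order $\dl^{2/3}$. Scheme \eqref{new}--\eqref{out}, with parameters as in \eqref{par}, removes this limit at the cost of logarithmically many linear solves per iteration. Its worst-case error on every solid set is exactly the modulus of continuity at $\dl+\tau$. For $\tau=\dl$ it attains the constants $2$ and $2^{p/(p+1)}$ in \eqref{two}, which are the least possible in the sense of Theorem \ref{low}. We have not shown that the number of linear solves is minimal.

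\begin{thebibliography}{99}

\bibitem{D} D. L. Donoho, De-noising by soft-thresholding, IEEE Trans. Inform. Theory, 41 (1995), 613--627.

\bibitem{EHN} H. W. Engl, M. Hanke and A. Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.

\bibitem{Gr} C. W. Groetsch, \emph{The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind}, Pitman, Boston, 1984.

\bibitem{HG} M. Hanke and C. W. Groetsch, Nonstationary iterated Tikhonov regularization, J. Optim. Theory Appl., 98 (1998), 37--53.

\bibitem{HW} T. Hohage and F. Weidling, Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods, arXiv:1603.05133.

\bibitem{IR} S. W. Indratno and A. G. Ramm, Dynamical Systems Method for solving ill-conditioned linear algebraic systems, arXiv:0911.3065.

\bibitem{K} S. Kindermann, Regularization of linear inverse problems by rational Krylov methods, arXiv:2601.10389.

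\bibitem{MM} A. A. Melkman and C. A. Micchelli, Optimal estimation of linear operators in Hilbert spaces from inaccurate data, SIAM J. Numer. Anal., 16 (1979), 87--105.

\bibitem{NST} M. T. Nair, E. Schock and U. Tautenhahn, Morozov's discrepancy principle under general source conditions, Z. Anal. Anwendungen, 22 (2003), 199--214.

\bibitem{R} A. G. Ramm, Discrepancy principle for DSM, arXiv:math/0603632.

\bibitem{RH} T. Raus and U. H\"amarik, On the quasioptimal regularization parameter choices for solving ill-posed problems, J. Inverse Ill-Posed Probl., 15 (2007), 419--439.

\bibitem{RH2} T. Raus and U. H\"amarik, Q-curve and area rules for choosing heuristic parameter in Tikhonov regularization, arXiv:1809.02061, Section 2.1.

\bibitem{Ta} U. Tautenhahn, Optimality for ill-posed problems under general source conditions, Numer. Funct. Anal. Optim., 19 (1998), 377--398.

\bibitem{TH} U. Tautenhahn and U. H\"amarik, The use of monotonicity for choosing the regularization parameter in ill-posed problems, Inverse Problems, 15 (1999), 1487--1505.

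\bibitem{TW} L. N. Trefethen and J. A. C. Weideman, The exponentially convergent trapezoidal rule, SIAM Rev., 56 (2014), 385--458.

\bibitem{V} G. Vainikko, On the optimality of methods for ill-posed problems, Z. Anal. Anwendungen, 6 (1987), 351--362.

\bibitem{VV} G. M. Vainikko and A. Yu. Veretennikov, \emph{Iteration Procedures in Ill-Posed Problems}, Nauka, Moscow, 1986 (in Russian).

\end{thebibliography}
\end{document}
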